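\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Des}{\mathrm{Des}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ex}{\mathbb{E}}

\title{The Minimax Regret of Causal Discovery from a Fixed Number of Experiments Is Attained without Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what portion of a causal DAG can be learned from $M$ experiments, each on at most $k$ variables, that are chosen in parallel from the observational essential graph. The benchmark is an experimenter who knows the true DAG and picks the best $H$ experiments for it. We give a randomized polynomial-time design that uses no prior and, for every DAG and every $H$, falls short of this benchmark by an expected portion of at most $26H/M$ of the undirected edges. No strategy can guarantee less than $H/(4M)$ when $H\le M$, even if it is fully adaptive. The minimax regret is therefore $\Theta(H/M)$ with or without adaptivity. In particular, whatever can be learned from $H$ sequential experiments can be learned from $O(H/\epsilon)$ parallel ones, up to a portion $\epsilon$ of the edges. This overhead is optimal, and it does not depend on the order, degree or clique number of the graph. We also give a deterministic design whose worst-case loss has the optimal order in terms of the verification number.
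\end{abstract}

\section{Introduction}

A causal model is usually drawn as a directed acyclic graph (DAG) on the variables of a system. Observational data determine the skeleton of this graph and the directions of some edges. Without further assumptions, the other directions can be found only by intervening. Experiments are slow and expensive, so one would like to perform few of them, and to perform them at the same time.

\citet{gsk17} asked how much of the graph a fixed number of parallel experiments can reveal. They treated trees and graphs with few triangles, and left general structures open. For general structures, the answer cannot depend on the budget alone. If the undirected edges form a large matching, then $M$ single-variable experiments orient only $M$ of them, whoever chooses the experiments. One should therefore compare with what the true DAG allows. This leads to two questions:
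\begin{enumerate}
\item How much is lost because the experiments are chosen without knowing the true DAG?
\item How much of this loss is due to choosing them in parallel?
\end{enumerate}
If every edge must be oriented, both losses grow with the number $n$ of variables. On a path, one well-placed single-variable experiment suffices, while a sequential strategy needs $\Theta(\log n)$ and a parallel design needs $\Theta(n)$. We show that the dependence on $n$ disappears, on every graph, once a small portion of the edges may stay unoriented.

\paragraph{Contributions.}
Let $L(\cE,D)$ be the portion of the undirected edges that the experiments $\cE$ leave unresolved when the truth is $D$. Let $L^*_H(D)$ be its minimum over all choices of $H$ experiments, made with knowledge of $D$. All experiments have size at most $k$. Our main result (Theorem~\ref{thm:main}) is a randomized non-adaptive design $\cE$ of $M$ experiments such that
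\begin{equation}\label{eq:main}
\Ex\, L(\cE,D)\;\le\; L^*_H(D)+\frac{26H}{M}\qquad\text{for every $D$ and every $H\ge1$.}
\end{equation}
The design, called PreSplit, needs only the essential graph and the budget. Theorem~\ref{thm:lower} shows that the term $H/M$ is unavoidable even for fully adaptive strategies. Together, these results answer both questions in the minimax sense, up to a constant factor.

For single-variable experiments, we also treat the two settings of \citet{gsk17}. In the Bayesian setting, \eqref{eq:main} gives an absolute guarantee for the greedy algorithm under any prior (Corollary~\ref{cor:greedy}). In the deterministic minimax setting, we obtain loss at most $3\nu/(M+1)$, where the verification number $\nu$ is the least number of experiments that orient all of $D$ (Theorem~\ref{thm:det}).

\paragraph{Related Work.}
Most work on experiment design concerns complete identification \citep{egs05,hb14,skdv15}. \citet{squires20} and \citet{pss22} proved lower bounds on the verification number, and \citet{csb22} gave a sequential algorithm that uses $O(\nu\log n)$ single-variable experiments. \citet{cs23b} showed that with $r\le\log n$ rounds the best ratio to $\nu$ is $\Theta(rn^{1/r})$, which is $\Theta(n)$ for parallel designs. \citet{cs23a} and \citet{szu23} studied sequential algorithms that orient all of a prescribed set of edges. In these results, the benchmark completes the task and the overhead grows with the size of the instance. In \eqref{eq:main}, the benchmark may have any budget.

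For a fixed budget, \citet{gsk17} bounded the unresolved portion of a tree by $O(M^{-0.58})$. \citet{gskb18} proved that the average number of oriented edges is submodular, so that the greedy algorithm achieves $1-1/e$ of the average gain of the best \emph{non-adaptive} design. \citet{gsk19} solved the minimax problem exactly on trees, and \citet{sku21} gave a constant-factor approximation of the average gain for larger experiments. These guarantees on general graphs require a prior. They do not bound the loss on a given DAG or the gap to sequential strategies. Bounds on what remains unoriented are also known for random DAG models \citep{kssu19}. We know of no earlier bound of the form \eqref{eq:main} for general graphs.

Our proofs build on the theory of interventional equivalence of \citet{hb12}. They also use the discovery of \citet{cs23a} that the vertices which orient an edge form an interval in a rooted tree. The probabilistic step is the leave-one-out argument of learning theory \citep{hlw94}. The main new ingredient is Lemma~\ref{lem:five}, which handles all of these trees with one set of vertices.

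\section{Model Description}

\subsection{Preliminaries}

We make the usual assumptions of this literature. There are no latent variables, the distributions are faithful, interventions are hard, and the observational and interventional distributions are known exactly.

Let $G=(V,E)$ be the graph formed by the undirected edges of the observational essential graph, and assume $E\ne\emptyset$. It is chordal and need not be connected.

\begin{definition}
An orientation of a graph is \emph{moral} if it is acyclic and the parents of each vertex form a clique.
\end{definition}

The DAGs consistent with the observational data correspond exactly to the moral orientations of $G$ \citep[Propositions 15 and 16]{hb12}. From now on, the true structure $D$ is such an orientation. Maximum cardinality search finds a moral orientation of a chordal graph in linear time, with any prescribed vertex as a source \citep{ty84}.

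An \emph{experiment} is a set of vertices, called its targets, and a \emph{design} $\cE$ is a list of experiments. An experiment \emph{splits} a vertex set if it contains some but not all of it. An edge is \emph{cut} if some experiment splits its two ends. Two moral orientations are indistinguishable under $\cE$ exactly when they agree on all cut edges \citep[Theorem 10]{hb12}.

\begin{definition}
Given $D$ and $\cE$, an edge is \emph{unresolved} if some moral orientation indistinguishable from $D$ reverses it. The \emph{chain components} are the components of the graph on $V$ formed by the unresolved edges.
\end{definition}

The following properties come from \citet[Propositions 15 and 16, Theorem 18]{hb12}.

\begin{fact}\label{fact}
Let $C$ be a chain component.
\begin{enumerate}
\item[(i)] Every edge inside $C$ is unresolved, and no directed path of $D$ leaves $C$ and returns to it.
\item[(ii)] All vertices of $C$ have the same set $P(C)$ of parents outside $C$.
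\item[(iii)] Replacing $D$ inside $C$ by any moral orientation of $G[C]$ gives a moral orientation indistinguishable from $D$.
\end{enumerate}
\end{fact}

Part (ii) holds because an interventional essential graph has no partially directed cycle and no induced subgraph $a\to b-c$.

We write $y\preceq v$, and call $y$ an \emph{ancestor} of $v$, if $D$ has a directed path, possibly of length zero, from $y$ to $v$. We write $\Pa(v)$ for the set of parents of $v$, and put $\Pa[v]=\Pa(v)\cup\{v\}$ and $\Des[v]=\{y:v\preceq y\}$. The next lemma collects standard properties. It also applies to induced subgraphs, since a restriction of a moral orientation is moral.

\begin{lemma}\label{lem:moral}
Every moral orientation has the following properties.
\begin{enumerate}
\item[(a)] The ancestors of a vertex form a chain under $\preceq$, and consecutive members of the chain are adjacent.
\item[(b)] If $a\to v$ and $a\prec y\preceq v$, then $a\to y$.
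\item[(c)] Every vertex of an induced path is an ancestor of one of its ends.
\item[(d)] A connected vertex set $X$ has a unique vertex with no parent in $X$, called its \emph{root}. Every vertex of $X$ is reached from the root by a directed path inside $X$.
\item[(e)] The set of neighbors of $\Des[c]$ outside $\Des[c]$ is $\Pa(c)$. If $c$ and $c'$ are incomparable, then $\Des[c]$ and $\Des[c']$ are disjoint and no edge joins them.
\end{enumerate}
\end{lemma}
\begin{proof}
If $v$ has parents, they form a clique, so all of them lie in $\Pa[p]$ for the last parent $p$. Induction gives (a) and (b).

No two edges of an induced path point to the same vertex, so the path is directed away from one of its vertices. This gives (c). It also shows that an induced path in $X$ that starts at a vertex with no parent in $X$ is directed away from that vertex, which gives (d).

An outside neighbor $y$ of $\Des[c]$ is a parent of a vertex of $\Des[c]$. By (a) we have $y\prec c$, and by (b) we have $y\to c$. Finally, a common vertex of $\Des[c]$ and $\Des[c']$, or an edge between them, would make $c$ and $c'$ ancestors of one vertex, and hence comparable.
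\end{proof}

By (a) and (d), $\preceq$ is the ancestor order of a rooted forest with one tree for each connected component. In particular, two vertices in the same component have a lowest common ancestor.

\subsection{Problem Definition}

Fix $k\ge1$. Every experiment has at most $k$ targets. The \emph{loss} $L(\cE,D)$ is the number of unresolved edges divided by $|E|$. For an integer $H\ge1$, the benchmark is
\[
L^*_H(D)=\min\{L(\cE,D):\ \cE\text{ has at most $H$ experiments}\}.
\]
The least $H$ with $L^*_H(D)=0$ is the \emph{verification number} $\nu_k(D)$, and we write $\nu=\nu_1$.

A \emph{non-adaptive} strategy chooses its design from $G$ alone. An \emph{adaptive} strategy chooses each experiment after seeing the directions of the edges cut by the earlier ones. Both may use randomness. No run of a strategy with $H$ experiments has loss below $L^*_H(D)$.

\begin{definition}
The \emph{minimax regret} of $M$ experiments against $H$ experiments is
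\[
\sup_G\ \inf_{\text{strategies}}\ \max_D\ \bigl(\Ex\,L(\cE,D)-L^*_H(D)\bigr),
\]
where $G$ ranges over chordal graphs, $\cE$ is the list of at most $M$ experiments performed by the strategy, and $D$ ranges over the moral orientations of $G$. We denote it by $\mathcal R_{\rm ad}(M,H)$ for adaptive strategies and by $\mathcal R_{\rm na}(M,H)$ for non-adaptive ones.
\end{definition}

\section{Optimal Solution}

We first describe the loss exactly, and then use the description to bound what an optimal strategy can achieve. In a tree, the location of the root determines every direction. In a general graph, each edge has a root of its own.

\begin{definition}
For an edge $e$, let $N(e)$ be the set of common neighbors of its ends. Let $Z(e)$ be the vertex set of the component of $G-N(e)$ that contains $e$. Given $D$, let $t(e)$ be the root of $Z(e)$ and let $h(e)$ be the head of $e$. The \emph{interval} of $e$ is
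\[
J(e)=\{y:\ t(e)\preceq y\preceq h(e)\}.
\]
\end{definition}

The sets $N(e)$ and $Z(e)$ do not depend on $D$. Both ends of $e$ lie in $J(e)$. A parent of $t(e)$ is an outside neighbor of $Z(e)$, so it lies in $N(e)$ and is a parent of $h(e)$. With Lemma~\ref{lem:moral}(b), this gives
\begin{equation}\label{eq:top}
\Pa(t(e))\subseteq N(e),\qquad \Pa(t(e))\subseteq\Pa(y)\quad\text{for all }y\in J(e).
\end{equation}
The next lemma is the interval theorem of \citet{cs23a}, with the top of the interval made explicit.

\begin{lemma}\label{lem:interval}
An edge $e$ is resolved if and only if some experiment splits $J(e)$. If $e$ is unresolved, then $J(e)$ lies in the chain component of $e$.
\end{lemma}
\begin{proof}
Suppose that $e$ is unresolved, with chain component $C$. By Fact~\ref{fact}(ii), $P(C)\subseteq N(e)$. A directed path in $Z(e)$ from $t(e)$ to $h(e)$ therefore cannot enter $C$ from outside, so $t(e)\in C$. By Fact~\ref{fact}(i), $J(e)\subseteq C$, and the edges between consecutive members of $J(e)$ are unresolved. None of these edges is cut, so no experiment splits $J(e)$.

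Conversely, suppose that no experiment splits $J=J(e)$. By \eqref{eq:top} and Lemma~\ref{lem:moral}(a,b), the parents outside $J$ of each vertex of $J$ are exactly $\Pa(t(e))$. Replace $D$ inside $J$ by a moral orientation of $G[J]$ in which $h(e)$ is a source. Every parent set is still a clique. The result is acyclic, because no directed path of $D$ leaves $J$ and returns. It reverses $e$ and changes no cut edge.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $k\ge1$ and $1\le H\le M$, we have $\mathcal R_{\rm ad}(M,H)\ge H/(4M)$.
\end{theorem}
\begin{proof}
For a large integer $s$, build a gadget from a clique $p_1,\dots,p_s$. For each $j\le s$, add a clique $B_j$ of $s^2$ vertices joined to $p_1,\dots,p_j$. Also add an independent set $A_j$ of $s^3$ vertices joined to $B_j$ and to $p_1,\dots,p_{j-1}$. Call the edges between $B_j$ and $A_j$ \emph{main edges} of type $j$. There are $s^6$ main edges in all, and $O(s^5)$ other edges.

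Orient the gadget by listing the vertices $p_j$ first, then the sets $B_j$, and then the sets $A_j$. This orientation is moral for any order of the $p_j$, so the gadget is chordal. Call it \emph{hard} if the $p_j$ are listed in increasing order, and \emph{easy} if they are listed in decreasing order.

For a main edge $e$ of type $j$, the set $Z(e)$ contains $p_j,\dots,p_s$ and none of $p_1,\dots,p_{j-1}$. In an easy gadget, $t(e)=p_s$, so targeting $p_s$ resolves all main edges. In a hard gadget, $t(e)=p_j$ and $J(e)\subseteq\{p_j\}\cup B_j\cup A_j$. There, each vertex lies in the intervals of at most $s^5$ main edges.

Let $G$ consist of $2Mk$ disjoint gadgets. Make a uniformly random set of $Hk$ of them easy, and the others hard. The benchmark can target $p_s$ in every easy gadget, so it resolves a portion at least $H/(2M)-O(1/s)$ of $E$.

A strategy with $M$ experiments touches at most $Mk$ gadgets, and its observations depend only on the gadgets it has touched. Extend the list of touched gadgets to exactly $Mk$ distinct ones. By symmetry among the untouched gadgets, each entry of the list is easy with probability $H/(2M)$. Hence the expected number of easy gadgets touched is at most $Hk/2$. By Lemma~\ref{lem:interval}, at most $Mks^5$ main edges are resolved elsewhere. The expected resolved portion is therefore at most $H/(4M)+O(1/s)$. Some $D$ thus gives regret at least $H/(4M)-O(1/s)$, and we let $s\to\infty$.
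\end{proof}

For non-adaptive strategies, the rate $H/M$ persists even when the benchmark has zero loss. Moreover, small regret requires randomization.

\begin{proposition}\label{prop:limits}
(a) Let $G$ consist of $Hk$ disjoint paths with $s$ vertices each. Then $L^*_H(D)=0$ for all $D$. Every non-adaptive strategy with $M$ experiments has expected loss at least $H/(M+H)-o(1)$ for some $D$, as $s\to\infty$.

(b) Let $k=1$ and let $G$ be complete on $n$ vertices. For every fixed design $\cE$ of $M$ experiments, some $D$ has $L(\cE,D)-L^*_1(D)\ge 1/2-o(1)$, as $n\to\infty$.
\end{proposition}
\begin{proof}
(a) Put $q=Hk$ and $m=Mk$. Targeting the $q$ roots resolves every edge. Now fix a design and choose the roots uniformly at random. Deleting the targets leaves at most $m+q$ segments, with at least $qs-m$ vertices in total. A segment with $\ell$ vertices contains a root with probability $\ell/s$, and then its $\ell-1$ edges are unresolved. By the Cauchy--Schwarz inequality, the expected number of unresolved edges is at least $(qs-m)^2/((m+q)s)-q$. Divide by $q(s-1)$ and average over the randomness of the strategy.

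(b) Here $D$ is a linear order, and $J(e)$ consists of the ends of $e$ and the vertices between them. If the targets come first, at least $\binom{n-M}{2}$ edges are unresolved. A median vertex resolves at least half of the edges.
\end{proof}

\section{Efficient Learning Algorithm}

By Lemma~\ref{lem:interval}, we need a small vertex set that meets most of the intervals through any given vertex, whatever $D$ is. On a tree, it is enough to sample edges at random and add the branching points of the subtree they span. On a general graph, the forest of ancestors changes with $D$, and so do its branching points. The prefix splitter (PreSplit) finds substitutes for them that work for every $D$.

Fix any moral orientation $D_0$ of $G$ as a reference, together with a topological order $<$ of $D_0$. The symbols $\preceq$, $\Pa$ and $\Des$ continue to refer to the unknown $D$.

\begin{definition}
Let $D_0$ orient the edge $e$ as $u(e)\to v(e)$. The \emph{word} $\sigma(e)$ lists, in increasing order, the $D_0$-parents of $v(e)$ up to and including $u(e)$.
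\end{definition}

The letters of $\sigma(e)$ form a clique, and all of them except $u(e)$ lie in $N(e)$.

\begin{definition}
For two edges $e$ and $f$, define a vertex set $Y(e,f)$ as follows. If one of $\sigma(e),\sigma(f)$ is a prefix of the other, then $Y(e,f)=\emptyset$. Otherwise, let $R$ be the set of letters in their longest common prefix, and let $a,a'$ be the two letters that follow it. Then $Y(e,f)$ consists of:
\begin{itemize}
\item the letters $a$ and $a'$;
\item their lowest common ancestor $z$ in $D_0-R$, if they lie in the same component of $G-R$;
\item the $<$-first parent $b$ of $z$ in $D_0-R$, if $z$ exists and has a parent there.
\end{itemize}
For a list $T=(e_1,\dots,e_\ell)$ of edges, possibly with repetitions, put
\[
\cI(T)=\{u(e_1),\dots,u(e_\ell)\}\cup\bigcup_{i<j}Y(e_i,e_j).
\]
\end{definition}

\begin{algorithm}[t]
\caption{PreSplit}
\begin{algorithmic}
\STATE {\bf Input:} $G$, $M$, $k$.
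\STATE Compute a moral orientation $D_0$ of $G$ and a topological order $<$.
\STATE Draw a list $T$ of $\ell=\lceil Mk/5\rceil$ independent uniformly random edges.
\STATE Create $M$ experiments with $k$ slots each.
\STATE Place the vertices of $\cI(T)$ in distinct slots, uniformly at random.
\STATE {\bf Output:} the $M$ experiments.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:size}
For a list $T$ of $\ell\ge1$ edges, $|\cI(T)|\le5\ell-4$. In particular, PreSplit has enough slots. It runs in time polynomial in $|V|$ and $Mk$.
\end{lemma}
\begin{proof}
Consider the tree of all prefixes of the words of $T$. It has at most $\ell$ leaves, so $\sum(d-1)\le\ell-1$, where the sum is over the nodes with $d\ge2$ children. Such a node fixes $R$ and contributes $d$ letters.

In a rooted forest, the pairs among $d$ vertices have at most $d-1$ distinct lowest common ancestors, since each one arises from two of the vertices that are consecutive in depth-first order. The node therefore contributes at most $d+2(d-1)\le4(d-1)$ vertices. Summing gives $|\cI(T)|\le\ell+4(\ell-1)$, and $5\lceil Mk/5\rceil-4\le Mk$. Each set $Y(e,f)$ can be computed in linear time.
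\end{proof}

\subsection{Analysis}

Fix $D$, a vertex $x$, and a list $T$ of edges. Let $T_{-i}$ be the list with its $i$th entry $e_i$ removed. Call the index $i$ \emph{exposed} if
\[
x\in J(e_i)\qquad\text{and}\qquad J(e_i)\cap\cI(T_{-i})=\emptyset.
\]
Thus $x$ resolves $e_i$, but no vertex selected from the other entries does.

\begin{lemma}\label{lem:five}
For every $D$, $x$ and $T$, at most five indices are exposed.
\end{lemma}
\begin{proof}
Suppose that $1,\dots,6$ are exposed. All indices below lie in this range. Write $J_i,t_i,h_i,u_i,v_i$ for $J(e_i),t(e_i),h(e_i),u(e_i),v(e_i)$. By the definition of $\cI$,
\begin{equation}\label{eq:avoid}
u_i\notin J_l\ \text{ for } l\ne i,\qquad Y(e_i,e_j)\cap J_l=\emptyset\ \text{ for distinct } i,j,l.
\end{equation}
The $t_i$ are ancestors of $x$, so they form a chain. Number the indices so that $t=t_6$ satisfies $t\preceq t_i$ for all $i$, and put $U=\Pa(t)$. Each $t_i$ lies in $J_6$, so \eqref{eq:top} gives
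\begin{equation}\label{eq:U}
U\subseteq\Pa(t_i)\subseteq N(e_i).
\end{equation}
An ancestor of $h_l$ is comparable with $x$. Considering the two cases, we get
\begin{equation}\label{eq:cover}
t\preceq y\preceq h_l\quad\Longrightarrow\quad y\in J_6\cup J_l.
\end{equation}

\emph{Step 1: five edges lie on separate branches of $D$.}
Let $i\le5$. Since $t\preceq u_i$, \eqref{eq:avoid} and \eqref{eq:cover} show that $u_i$ is not an ancestor of any $h_l$ with $l\ne i$. Let $c_i$ be the $\preceq$-first ancestor of $u_i$ with this property, and put
\[
Q_i=\Des[c_i],\qquad P_i=\Pa(c_i).
\]
Then $t\preceq x\prec c_i\preceq u_i\preceq h_i$. The vertices $c_1,\dots,c_5$ are pairwise incomparable, because $c_i\preceq c_j$ would give $c_i\preceq h_j$. By Lemma~\ref{lem:moral}(e), the sets $Q_i$ are pairwise disjoint and non-adjacent, and the outside neighborhood of $Q_i$ is the clique $P_i$.

Call two indices $i,j\le5$ \emph{twins} if some vertex is an ancestor of $h_i$ and $h_j$ but of no other $h_l$. Each index has at most one twin. Indeed, witnesses for $\{i,j\}$ and $\{i,j'\}$ would be comparable, and the earlier one would be an ancestor of all three heads.

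For distinct $i,j\le5$ that are not twins, we claim that
\begin{equation}\label{eq:core}
\text{no }y\in Y(e_i,e_j)\text{ satisfies }t\preceq y\prec c_i.
\end{equation}
By the choice of $c_i$, such a $y$ is an ancestor of $h_i$ and of another head. As $i$ and $j$ are not twins, it is an ancestor of some $h_l$ with $l\notin\{i,j\}$. This contradicts \eqref{eq:avoid} and \eqref{eq:cover}, and proves the claim. A vertex of $P_i$ is comparable with $t$, and if it strictly precedes $t$ then it lies in $U$ by Lemma~\ref{lem:moral}(b). So \eqref{eq:core} implies
\begin{equation}\label{eq:boundary}
Y(e_i,e_j)\cap P_i\subseteq U.
\end{equation}
Both statements also hold with $i$ and $j$ exchanged.

\emph{Step 2: four of the words list $U$ before entering their branch.}
The letters of $\sigma(e_i)$ form a clique that contains $u_i\in Q_i$, so they lie in $Q_i\cup P_i$. Let $a_i$ be the first letter in $Q_i$, and let $R_i$ be the set of letters before it. Then $R_i\subseteq P_i\cap N(e_i)$. We show that $U\subseteq R_i$ for all but at most one $i\le5$.

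We may assume $U\ne\emptyset$. Let $s$ be the $<$-last vertex of $U$, and note that $s$ lies in no $Q_i$. Suppose that $a_i<s$. We show that $s$ has a $D_0$-parent in $Q_i$. By \eqref{eq:U}, $s$ is adjacent to $u_i$ and $v_i$. If $u_i<s$, then $u_i$ is such a parent. Otherwise $s$ is a letter of $\sigma(e_i)$, and $a_i$ is such a parent. The $D_0$-parents of $s$ form a clique, which meets at most one $Q_i$. Hence $a_i<s$ for at most one $i$.

For every other $i$, each $y\in U$ is adjacent to $v_i$ and satisfies $y<a_i\le u_i<v_i$, so $y\in R_i$. After renumbering, $U\subseteq R_i$ for $i=1,\dots,4$.

\emph{Step 3: these four words have the same prefix.}
Let $i,j\le4$ be distinct and not twins. The set $Q_j\cup P_j$ is disjoint from $Q_i$, so $a_i$ is not a letter of $\sigma(e_j)$. Likewise, $a_j$ is not a letter of $\sigma(e_i)$. The longest common prefix of the two words is therefore followed by letters $a\in R_i\cup\{a_i\}$ and $a'\in R_j\cup\{a_j\}$. Both belong to $Y(e_i,e_j)$.

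By symmetry, assume $a<a'$. The words are increasing, so $a$ is not a letter of $\sigma(e_j)$, and thus $a\notin U$. By \eqref{eq:boundary}, $a\notin P_i$. Hence $a=a_i$, and the common prefix is $R_i$. This prefix contains $U$, so $a'\notin U$, and in the same way $a'=a_j$. Thus $R_i=R_j$, and the letters after the common prefix are $a_i$ and $a_j$.

The twin pairs form a matching, so the remaining pairs connect $\{1,2,3,4\}$. Hence $R_1,\dots,R_4$ all equal one set $R\supseteq U$.

\emph{Step 4: the four branches lie in one component of $G-R$.}
For $i\le4$, the sets $Q_i$ and $Z(e_i)$ are connected, share $u_i$, and avoid $R\subseteq P_i\cap N(e_i)$. Take a directed path of $D$ in $Z(e_i)$ from $t_i$ to $h_i$. Its last vertex that is an ancestor of $x$ lies in $\Pa[x]$, by Lemma~\ref{lem:moral}(a,b). So each $Z(e_i)$ meets the clique $\Pa[x]$, and $Q_1,\dots,Q_4$ lie in one component $F$ of $G-R$.

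The set $F$ meets $\Des[t]$ and avoids its outside neighborhood $U$. Therefore $F\subseteq\Des[t]$.

\emph{Step 5: a contradiction.}
Let $r$ be the root of $F$ in $D_0$. It lies in at most one $Q_i$, so there are distinct $i,j\le4$, not twins, with $r\notin Q_i\cup Q_j$. By Steps 3 and 4, $Y(e_i,e_j)$ contains the lowest common ancestor $z$ of $a_i$ and $a_j$ in $D_0[F]$.

Consider the two chains of ancestors in $D_0[F]$ that lead from $z$ to $a_i$ and to $a_j$. Their union is connected. By Lemma~\ref{lem:moral}(e), no edge joins the two chains once $z$ is removed. So a shortest path from $a_i$ to $a_j$ within their union is induced and contains $z$. Now apply Lemma~\ref{lem:moral}(c) to $D$. It shows that $z\preceq a_i$ or $z\preceq a_j$, and by symmetry we assume the former. Then $z$ is comparable with $c_i$, and $t\preceq z$ by Step 4. By \eqref{eq:core}, $z\in Q_i$.

In particular $z\ne r$, so $z$ has a $<$-first parent $b$ in $D_0[F]$, and $b\in Y(e_i,e_j)$. As a neighbor of $z$, the vertex $b$ lies in $Q_i\cup P_i$. It is not in $U\subseteq R$, so \eqref{eq:boundary} gives $b\in Q_i$.

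A directed path of $D_0[F]$ from $r$ to $b$ enters $Q_i$, so it contains a vertex $p\in P_i$. A directed path of $D_0[F]$ from $z$ to $a_j$ leaves $Q_i$, so it contains a vertex $p'\in P_i$. Thus $p,b,z,p'$ are distinct and occur in this order on a directed path of $D_0[F]$. Since $P_i$ is a clique, $p\to p'$ is an edge of $D_0[F]$. By Lemma~\ref{lem:moral}(b), $p$ is a parent of $z$ in $D_0[F]$. But $p<b$, contrary to the choice of $b$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\cE$ be the output of PreSplit on $G$, $M$ and $k$. For every moral orientation $D$ of $G$ and every $H\ge1$,
\[
\Ex\,L(\cE,D)\le L^*_H(D)+\frac{26H}{M}.
\]
For $k=1$, the last term can be replaced by $25H/(M+5)$.
\end{theorem}
\begin{proof}
Let $e$ be a uniformly random edge, independent of the algorithm. Then $\Ex\,L(\cE,D)$ is the probability that $e$ is unresolved. Append $e$ to $T$. The $\ell+1$ entries are exchangeable, so Lemma~\ref{lem:five} gives, for each fixed vertex $x$,
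\begin{equation}\label{eq:loo}
\Pr\bigl[x\in J(e),\ J(e)\cap\cI(T)=\emptyset\bigr]\le\frac5{\ell+1}\le\frac{25}{Mk+5}.
\end{equation}
Fix a design $\cE^*$ that attains $L^*_H(D)$. It has at most $Hk$ targets. By Lemma~\ref{lem:interval}, if $\cE$ leaves $e$ unresolved, then one of three events occurs.
\begin{enumerate}
\item $\cE^*$ leaves $e$ unresolved. This has probability $L^*_H(D)$.
\item $J(e)$ contains a target of $\cE^*$ and misses $\cI(T)$. By \eqref{eq:loo}, this has probability at most $25Hk/(Mk+5)$.
\item $J(e)$ lies inside a single experiment of $\cE$. Then the two ends of $e$ were placed in the same experiment. This is impossible for $k=1$, and otherwise has probability at most $(k-1)/(Mk-1)\le1/M$.
\end{enumerate}
Adding the three bounds proves the theorem.
\end{proof}

The proof does not use that edges are drawn uniformly. If edges have different importance, one can draw them in proportion to their weights, and the theorem holds for the weighted loss.

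\begin{corollary}\label{cor:regret}
For all $k\ge1$ and $1\le H\le M$,
\[
\frac{H}{4M}\le\mathcal R_{\rm ad}(M,H)\le\mathcal R_{\rm na}(M,H)\le\frac{26H}{M}.
\]
With $M=\lceil26H/\epsilon\rceil$, the expected loss of PreSplit on every $D$ exceeds that of any adaptive strategy with $H$ experiments by at most $\epsilon$. In particular, it is at most $\epsilon$ whenever $\nu_k(D)\le H$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:main}, and recall that an adaptive strategy with $H$ experiments has loss at least $L^*_H(D)$.
\end{proof}

By Proposition~\ref{prop:limits}(a), the last guarantee requires $M\ge H(1/\epsilon-1)$ parallel experiments. The overhead $1/\epsilon$ over the informed benchmark is therefore optimal.

\paragraph{Bayesian Setting.}
Let $k=1$ and let $D$ be drawn from a prior $\pi$. The greedy algorithm of \citet{gskb18} repeatedly adds the vertex that most reduces the average loss. We assume that it evaluates this average exactly. Theorem~\ref{thm:main} shows that it also competes with an experimenter who knows $D$.

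\begin{corollary}\label{cor:greedy}
For every prior $\pi$ and every $H\ge1$, the average loss after $M$ greedy steps is at most $\Ex_\pi L^*_H(D)+100H/M$.
\end{corollary}
\begin{proof}
Put $A=25H$, and let $g_j$ be the average loss after $j$ steps minus $\Ex_\pi L^*_H(D)$. The sequence $g_j$ is non-increasing and at most $1$, so we may assume $g_M>0$. Let $m=\lfloor2A/g_j\rfloor$. Averaging Theorem~\ref{thm:main} over $\pi$ gives a fixed set of at most $m$ vertices whose excess loss is at most $A/(m+5)\le g_j/2$.

Adding this whole set would reduce the average loss by at least $g_j/2$. By Lemma~\ref{lem:interval}, each newly resolved edge is resolved by one of its vertices alone. So some vertex reduces the average loss by at least $g_j/(2m)\ge g_j^2/(4A)$. Hence $1/g_{j+1}\ge1/g_j+1/(4A)$ for $j<M$, and $g_M\le4A/M$.
\end{proof}

\subsection{Minimax Setting}

In the minimax problem of \citet{gsk17}, $k=1$ and the DAG is chosen after the design is fixed. Proposition~\ref{prop:limits}(b) rules out \eqref{eq:main} in this setting. However, the case $H=\nu(D)$ survives.

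For an edge $e$, let $O(e)$ be the set of ancestors of $v(e)$ in $D_0[Z(e)]$. By Lemma~\ref{lem:moral}(a), it is the vertex set of a directed path of $D_0$ that ends at $v(e)$. The following procedure, called Sweep, extends the usual bottom-up partitioning of a tree.

Initially all edges are active. Scan the vertices in decreasing order of $<$. At a vertex $y$, count the active edges $e$ with $y\in O(e)$. If there are more than $|E|/(M+1)$ of them, select $y$ as an experiment and make these edges inactive.

\begin{theorem}\label{thm:det}
Sweep runs in polynomial time and selects at most $M$ vertices. For every $D$, its design satisfies
\[
L(\cE,D)\le\frac{3\nu(D)}{M+1}.
\]
\end{theorem}
\begin{proof}
The running time is clear. Each selection deactivates more than $|E|/(M+1)$ edges, so there are at most $M$ selections.

Fix $D$ and put $\nu=\nu(D)$. Call a chain component \emph{nontrivial} if it contains an edge. A nontrivial component contains no selected vertex, since all edges at a selected vertex are cut. By Lemma~\ref{lem:interval}, it contains a whole interval, so any design that resolves every edge has a target in it. Hence there are at most $\nu$ nontrivial components.

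Let $\rho$ be $|V|$ minus the number of maximal cliques of $G$. \citet{pss22} proved that $\rho\le2\nu$. Call a vertex $y$ \emph{open} if the clique $\Pa[y]$ is not maximal. Each maximal clique equals $\Pa[y]$ for exactly one $y$, so every moral orientation has exactly $\rho$ open vertices.

By Fact~\ref{fact}(iii), we may now reorient $D$ so that it agrees with $D_0$ inside each chain component. This does not change the unresolved edges. For a nontrivial component $C$, let $K_C$ be the set of vertices of $C$ that precede some vertex of $P(C)$ in the order $<$. Let $X$ consist of the open vertices and the $<$-last vertex of each nonempty $K_C$. Then $|X|\le3\nu$.

Let $e$ be an unresolved edge, with component $C$. Let $y$ be the first vertex of the longest final segment of the path $O(e)$ that lies in $C$. We claim that $y\in X$. Note that $\Pa(y)$ consists of $P(C)$ and the $D_0$-parents of $y$ in $C$.

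Suppose first that $y$ is the first vertex of $O(e)$. Then $y$ has no $D_0$-parent in $Z(e)$. As $P(C)\subseteq N(e)$, it has no $D$-parent in $Z(e)$ either, so $y=t(e)$. By \eqref{eq:top}, the next vertex of $J(e)$ is adjacent to all of $\Pa[y]$. Hence $y$ is open.

Otherwise, $y$ has a $D_0$-parent $q\in Z(e)\setminus C$, and $q\notin P(C)$. If $y\notin K_C$, then all of $\Pa(y)$ are $D_0$-parents of $y$. So $\Pa[y]\cup\{q\}$ is a larger clique than $\Pa[y]$, and $y$ is open. If $y\in K_C$, observe that the vertices of $K_C$ are $D_0$-parents of the last vertex of $P(C)$. Hence $K_C\cup P(C)$ is a clique. It contains $\Pa[y]$, and it does so properly unless $y$ is the last vertex of $K_C$. This proves the claim.

The vertex $y$ and all later vertices of $O(e)$ lie in $C$, so none of them is selected. Therefore $e$ is active and is counted when $y$ is scanned. Since $y$ is not selected, at most $|E|/(M+1)$ unresolved edges are assigned to it. Summing over $y\in X$ gives the bound.
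\end{proof}

Proposition~\ref{prop:limits}(a) with $k=1$ gives graphs with verification number $\nu$ on which the worst-case loss is at least $\nu/(M+\nu)-o(1)$. So, over all structures with verification number at most $\nu$, the minimax loss is $\Theta(\min\{1,\nu/M\})$.

\section{Conclusion}

We determined, up to a constant factor, the minimax regret of causal discovery with a fixed number of experiments. It is $\Theta(H/M)$ for every experiment size, it does not grow with the graph, and a parallel design that uses no prior attains it. The constants $1/4$ and $26$ leave a gap, and we have not tested the designs on data. The analysis also assumes a correct essential graph and exact experimental outcomes. It remains open whether a similar bound holds with finite samples or latent variables.

\end{document}
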